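# Cheb-CoLe: Minimax Penalties for Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangians close the duality gap of non-convex constrained learning. The generalization bound of Boero, Hounie and Ribeiro pays for this with a term of order $\alpha m(d+\log m)/N$, for penalty $\alpha$, $m$ constraints, model complexity $d$ and $N$ samples per constraint. We determine, up to absolute constants, how small this term can be made. If the constraints share one sample, the optimum is $\alpha md/N$. If each has its own sample, the optimum is $\alpha(m+d)/(N\log^3(e+m/d))$, attained by a penalty built from Chebyshev polynomials. Learners that see only empirical risks lose exactly three of these logarithms, and monotone learners lose exactly two.

## 1. Introduction

Fairness and safety requirements often come in large numbers, with one constraint per group, client or operating condition. Each is estimated from finitely many samples. A model can then violate many constraints by amounts too small to detect individually, and in a non-convex problem these violations can add up to a large change in the objective.

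The PAC-Constrained (PACC) framework [2, 3] asks for a nearly feasible model whose risk is close to the constrained optimum. Standard dual methods achieve this up to an approximation error [2–4]. Boero, Hounie and Ribeiro [1] remove that error using Rockafellar's augmented Lagrangian [5], at the price of a new term proportional to the penalty and to the number of constraints. Later work treats universal kernel classes [6] and pointwise constraints [7]. To our knowledge, the new term has been neither improved nor shown to be necessary.

Our tools come from non-smooth functional estimation, where polynomial surrogates are estimated without bias and lower bounds are proved by matching moments [8, 9]. Two results on $m$ Gaussian means are closest to ours. Using priors of Juditsky and Nemirovski [10], Blanchard, Carpentier and Gutzeit [11] place the squared separation for testing the orthant between $m/(N\log^3 m)$ and $m/N$. Carpentier, Delattre, Roquain and Verzelen [12] exploit the growth of Chebyshev polynomials outside $[-1,1]$ to estimate the smallest mean. They also find that the rate slows from $\log^{-3/2}m$ to $\log^{-1/2}m$ under arbitrary one-sided contamination. We use these ideas. Learning additionally requires handling unknown noise laws and arbitrary violation patterns, uniformly over a class of models.

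In this work, we find the minimax PACC error of problems with a bounded augmented dual solution, jointly in all parameters. With a shared sample, the bound of [1] is optimal up to replacing $d+\log m$ by $d$ in its penalty term. With independent samples it can be improved substantially, but no learner that works with the empirical Lagrangian alone attains the optimum. We give a rule that does, without knowledge of the dual variables.

## 2. Minimax rates for constrained learning

### 2.1. Statistical Constrained Learning

Write $z=(x,y)$, let $\bar\ell_i(\theta,z)$ be the $i$-th loss of the model $f_\theta$ on $z$, and set $\ell_i(\theta)=\mathbb E_{z\sim\mathcal D_i}\bar\ell_i(\theta,z)$. We consider feasible problems

$$P^\star=\inf_{\theta\in\Theta}\ \ell_0(\theta)\quad\text{s.t.}\quad \ell_i(\theta)\le0,\quad i=1,\dots,m.\tag{P}$$

We write $\ell=(\ell_1,\dots,\ell_m)$, $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants.

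A learner, possibly randomized, knows $\Theta$ and the losses. It receives $N$ i.i.d. samples from each $\mathcal D_i$, which define empirical risks $\hat\ell_i$, and returns $\hat\theta\in\Theta$. Sampling is *independent* if the $m+1$ datasets are mutually independent. It is *shared* if the $\mathcal D_i$ coincide and one dataset serves all risks.

**Assumption 2.1 (Bounded Losses).** All losses take values in $[-1,1]$.

**Assumption 2.2 (Model Size).** There is a set $\Theta_0\subseteq\Theta$ with $|\Theta_0|\le K$ such that every $\theta\in\Theta$ has a $\theta'\in\Theta_0$ with $\bar\ell_i(\theta',z)\le\bar\ell_i(\theta,z)+N^{-2}$ for all $i\ge0$ and all $z$.

Assumption 2.2 holds for any class of $K$ models. It also holds for losses that are $G$-Lipschitz on a ball of radius $R$ in $\mathbb R^p$, with $\log K=O(p\log(2+GRN))$. Throughout, $K\ge3$, the failure probability is $\delta\le1/20$, and

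$$d=\log\frac K\delta,\qquad \zeta=\sqrt{\frac{d+\log m}{N}},\qquad L=\log\Big(e+\frac md\Big).$$

We assume $\zeta\le1$. Then $d\ge\log 60$, $1<L\le N$ and $me^{-L}\le d$.

### 2.2. Augmented Lagrangian and Duality

With $\Psi(x,y)=[(2x+y)_+^2-y^2]/4$, the augmented Lagrangian and dual function of [1] are

$$\mathcal L(\theta,\lambda,\alpha)=\ell_0(\theta)+\alpha\sum_{i=1}^m\Psi\Big(\ell_i(\theta),\frac{\lambda_i}\alpha\Big),\qquad g(\lambda,\alpha)=\inf_{\theta\in\Theta}\mathcal L(\theta,\lambda,\alpha).$$

We call $(\lambda^\star,\alpha^\star)$ a *dual solution* if $g(\lambda^\star,\alpha^\star)=P^\star$. Since $\alpha\Psi(x,\lambda/\alpha)=\min_{u\ge x}(\lambda u+\alpha u^2)$, choosing $u=x_+$ shows that any dual solution satisfies

$$P^\star\le\ell_0(\theta)+\|\lambda^\star\|_1\max_{i\ge1}\ell_i(\theta)_++\alpha^\star\|\ell(\theta)_+\|^2\qquad\text{for all }\theta\in\Theta.\tag{1}$$

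**Assumption 2.3 (Bounded Dual Solution).** There is a dual solution with $\|\lambda^\star\|_1\le\Lambda$ and $0<\alpha^\star\le A$.

Under smoothness and first- and second-order conditions, [1, Theorem 2.3] gives, with high probability,

$$|\ell_0(\hat\theta)-P^\star|\le(2+\Delta_\lambda)\bar\zeta+\Delta_\alpha m\bar\zeta^2\tag{2}$$

for the empirical constrained minimizer. Here $\bar\zeta$ is the uniform convergence rate, which is of order $\zeta$ for $K$ models. The factors $\Delta_\lambda$ and $\Delta_\alpha$ are the larger of the statistical and empirical values of $\|\lambda^\star\|_1$ and $\alpha^\star$.

### 2.3. Limits of Empirical Dual Learning

A learner has *PACC error* $\varepsilon$ if, for all distributions satisfying Assumption 2.3, with probability at least $1-\delta$,

$$|\ell_0(\hat\theta)-P^\star|\le\varepsilon\qquad\text{and}\qquad\max_{i\ge1}\ell_i(\hat\theta)\le\varepsilon.$$

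**Definition 2.1 (Risk-Based and Monotone Learners).** A learner is *risk-based* if it depends on the data only through the functions $\hat\ell_0,\dots,\hat\ell_m$. It is *monotone* if, for every $\theta$, the probability of returning $\theta$ does not decrease when some sample-wise constraint losses of other models increase and all remaining losses stay fixed.

Full-batch dual ascent, augmented or not, is risk-based. The empirical constrained minimizer with fixed tie-breaking is both risk-based and monotone, even if its constraints are relaxed or tightened by fixed margins.

Let $\mathcal E$ be the smallest PACC error achievable by a given type of learner, in the worst case over classes and losses satisfying Assumptions 2.1–2.2. Our main result determines it.

**Theorem 2.1 (Minimax PACC Error).** *For all $\Lambda\ge1$ and $A>0$,*

$$c\min\{1,\ \Lambda\zeta+AV\}\ \le\ \mathcal E\ \le\ C\min\{1,\ \Lambda\zeta+AV\},$$

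*where $V$ is given by the following table.*

| | Sampling | Learners | $V$ |
|---|---|---|---|
| (a) | shared | all | $md/N$ |
| (b) | independent | risk-based | $(m+d)/N$ |
| (c) | independent | monotone | $(m+d)/(NL)$ |
| (d) | independent | all | $(m+d)/(NL^3)$ |

*Proof.* See Appendices A.2 and B.3. ∎

The corresponding factor in (2) is $m(d+\log m)/N$. Row (a) matches it whenever $d\ge\log m$. Independence turns the product $md$ into a sum, and rows (c) and (d) quantify what can be gained beyond that.

The same four rates govern feasibility when no dual solution is assumed and optimality is only one-sided.

**Theorem 2.2 (Minimax Constraint Violation).** *Suppose only Assumptions 2.1–2.2. In each row, some learner of the stated type guarantees $\ell_0(\hat\theta)\le P^\star+5\zeta$ and $\|\ell(\hat\theta)_+\|^2\le CV$ with probability $1-\delta$. For some class and losses, no learner of that type guarantees both $\ell_0(\hat\theta)<P^\star+1/2$ and $\|\ell(\hat\theta)_+\|^2<cV$ with probability $1-\delta$.*

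*Proof.* See Appendices A.2 and B.3. ∎

For $m\ge d$, the optimal root-mean-square violation in row (d) is of order $(NL^3)^{-1/2}$. As $m/d$ grows, this falls below the error $N^{-1/2}$ with which a single constraint can be estimated.

Bound (2) assumes regularity and involves the empirical dual solution. Neither feature avoids the lower bounds.

**Proposition 2.1 (Regular Hard Problems).** *Consider row (a) or (d), let $A>0$, and let $K$ be large enough in terms of $\delta$. There are $\mathcal C^\infty$ losses on a compact interval $\Theta$, satisfying Assumptions 2.1–2.2, such that for every learner some choice of distributions has the following properties.*

1. *Every minimizer of (P) is interior, has no active constraint, and has $\ell_0''>0$. Hence LICQ and second-order sufficiency hold there.*
2. *The pair $(0,A)$ is a dual solution.*
3. *With probability greater than $\delta$, the pair $(0,A)$ is also a dual solution of the empirical problem and $|\ell_0(\hat\theta)-P^\star|\ge c\min\{1,AV\}$.*

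*Proof.* See Appendix B.4. ∎

## 3. Polynomial penalties

The penalty $(\hat\ell_i)_+^2$ can have mean of order $1/N$ at a feasible model, and this bias accumulates over the constraints. We replace $x_+^2$ by a polynomial that is bounded on $[-1,0]$ and grows quickly for $x>0$. A polynomial $q(x)=\sum_{k\le N}a_kx^k$ of a mean has the unbiased estimator [13]

$$\hat q(Y_1,\dots,Y_N)=\sum_ka_k\binom Nk^{-1}\sum_{|S|=k}\ \prod_{n\in S}Y_n.\tag{3}$$

Let $\kappa=1/40$, let $D=\lfloor\kappa N^{1/4}L^{3/4}\rfloor$, and let $T_D$ be the Chebyshev polynomial of degree $D$. We use

$$q_1(x)=\big(1+\kappa\sqrt{L/N}\,x\big)^N,\qquad q_3(x)=1+T_D(1+2x).$$

Set $\tau=\sqrt{2L/N}$, $B=e^{L/2}$ and $M=dB^2=m+ed$. For $r\in\{1,3\}$, let $\Phi_i(\theta)$ be $\hat q_r$ applied to the $N$ losses of $\theta$ on constraint $i$, clipped to $[-B,B]$. The rule is

$$\min_{\theta\in\Theta_0}\hat\ell_0(\theta)\quad\text{s.t.}\quad\max_{i\ge1}\hat\ell_i(\theta)\le3\zeta,\quad\sum_{i=1}^m(\hat\ell_i(\theta)-2\tau)_+^2\le\frac{16d}N,\quad\sum_{i=1}^m\Phi_i(\theta)\le7M.\tag{4}$$

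Ties are broken in a fixed order, and a fixed model is returned if (4) is infeasible. The second constraint controls violations above the noise level, and the third controls those below it.

Row (d) uses $r=3$. Row (c) uses $r=1$, which gives a monotone learner because $\hat q_1=\prod_n(1+\kappa\sqrt{L/N}\,Y_n)$ increases in each loss. For rows (a) and (b), we replace the last two constraints by $\|\hat\ell(\theta)_+\|\le5\sqrt V$, which gives a risk-based learner.

**Theorem 3.1 (Adaptive Guarantees).** *Under Assumptions 2.1–2.2, the rule for each row satisfies, with probability at least $1-\delta$,*

$$\ell_0(\hat\theta)\le P^\star+5\zeta,\qquad\max_{i\ge1}\ell_i(\hat\theta)\le5\zeta,\qquad\|\ell(\hat\theta)_+\|^2\le CV.$$

*On this event, $\ell_0(\hat\theta)\ge P^\star-5\|\lambda^\star\|_1\zeta-C\alpha^\star V$ for every dual solution.*

*Proof.* See Appendix A.2. ∎

Unlike (2), this guarantee contains no empirical dual variables.

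## 4. Sample size results

The counterfactual fairness constraints of [1] are evaluated on a shared sample. Constraints on separately sampled groups or clients are independent. Theorem 2.1 shows how much this distinction can matter in the worst case.

Fix $\Lambda$, $A$ and a sufficiently small target error. Since $d+\log m\le C(m+d)/L^3$, the number of samples per constraint that is necessary and sufficient has order

$$md,\qquad m+d,\qquad (m+d)/L,\qquad (m+d)/L^3$$

in rows (a)–(d), respectively. For fixed $d$ and many groups, bound (2) asks for order $m\log m$ samples per group, even if the empirical dual variables stay bounded. Every risk-based learner needs order $m$, whereas the optimal order is $m/\log^3m$.

## 5. Conclusions

We determined how far the generalization bound for augmented Lagrangian learning can be improved. It is essentially sharp for shared samples. For independent samples, an optimal learner must use more than the empirical risks and must be non-monotone.

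These results are statistical. Rule (4) requires global minimization, and its constants are large, so the logarithmic gains are asymptotic. The lower bounds are worst-case over classes of a given size. The one in row (b) uses real-valued losses, since for two-valued losses (3) is itself a function of the empirical risk.

## A. Upper bounds

### A.1. Properties of the penalties

We use two classical facts [14]. First, $|T_D^{(j)}(y)|\le T_D^{(j)}(1)$ for $y\in[-1,1]$ and $j\ge0$. Second,

$$T_D(1+2x)=\sum_{k=0}^D\frac{(4x)^k}{(2k)!}\prod_{j=0}^{k-1}(D^2-j^2).\tag{5}$$

The coefficients in (5) are nonnegative, and termwise comparison gives $T_D(1+2x)\le\cosh(2D\sqrt x)$ for $x\ge0$. Let $t=9\sqrt{L/N}$, so that $t\ge6\tau$.

**Proposition A.1 (Growth and Variance).** *For $r\in\{1,3\}$:*

1. *$q_r\le3$ on $[-1,N^{-2}]$.*
2. *$q_r(x)\ge\beta x_+^2$ on $[-1,1]$, for some $\beta\ge0$ with $1+\beta\ge cNL^r$.*
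3. *If $Y_1,\dots,Y_N\in[-1,1]$ are i.i.d. with mean $\mu\le t$, then $\mathbb E\hat q_r^2\le8B$.*

*Proof.* For $r=1$, put $s=\kappa\sqrt{L/N}\le\kappa$. Then $q_1$ is positive and increasing on $[-1,1]$, and $q_1(N^{-2})\le e^{s/N}\le3$. Item 2 holds with $\beta=\binom N2s^2$. Finally,

$$\mathbb E\hat q_1^2\le(1+2st+s^2)^N\le e^{(18\kappa+\kappa^2)L}\le B.$$

Now let $q=q_3$, and note that $D\le\kappa N$. We have $0\le q\le2$ on $[-1,0]$ and $q\le1+\cosh(2\kappa)\le3$ on $[0,N^{-2}]$. For item 2, take the quadratic coefficient $\beta=\frac23D^2(D^2-1)$ of (5). If $D\ge2$, then $\beta\ge D^4/2\ge cNL^3$. If $D<2$, then $NL^3<80^4$, so $1\ge cNL^3$.

For item 3, $\hat q$ is the unique symmetric multi-affine function with $\hat q(x,\dots,x)=q(x)$. Therefore

$$\hat q=\sum_{j=0}^D\frac{q^{(j)}(\mu)}{j!}\binom Nj^{-1}\sum_{|S|=j}\ \prod_{n\in S}(Y_n-\mu).$$

The products are orthogonal and have second moments at most one. Hence

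$$\mathbb E\hat q^2\le\sum_{j=0}^D\Big(\frac{q^{(j)}(\mu)}{j!}\Big)^2\binom Nj^{-1}.\tag{6}$$

The two classical facts give $|q^{(j)}(\mu)|\le q^{(j)}(t)$ for $-1\le\mu\le t$. All derivatives of $q$ at $t$ are nonnegative, so $q^{(j)}(t)\rho^j/j!\le q(t+\rho)$ for $\rho\ge0$.

Take $\rho=e\sqrt{j/N}$ and use $\binom Nj\ge(N/j)^j$. The $j$-th term of (6), including $j=0$, is at most

$$e^{-2j}q(t+\rho)^2\le4\exp\big(4D\sqrt t+4D\sqrt\rho-2j\big).$$

Here $4D\sqrt t\le12\kappa L$ and $4D\sqrt\rho\le4\kappa\sqrt e\,L^{3/4}j^{1/4}\le\kappa\sqrt e\,(3L+j)$. The term is thus at most $4e^{17\kappa L-j}\le4Be^{-j}$. Summing over $j$ proves item 3. ∎

### A.2. Guarantees of the learning rule

We prove Theorem 3.1. It implies the upper bounds in Theorems 2.1 and 2.2, since the PACC error never exceeds 2.

Applying Assumption 2.2 along a minimizing sequence gives $\theta^\circ\in\Theta_0$ with $\ell_0(\theta^\circ)\le P^\star+N^{-2}$ and $\ell_i(\theta^\circ)\le N^{-2}$ for $i\ge1$. Note that $N^{-2}\le\min\{\zeta,\tau\}$.

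**Concentration.** Fix $\theta\in\Theta_0$, and write $\mu_i=\ell_i(\theta)$ and $\xi_i=\hat\ell_i(\theta)-\mu_i$. Hoeffding's inequality gives $\Pr(|\xi_i|>s)\le2e^{-Ns^2/2}$. For $a,u\ge0$ it follows that $\Pr(N(|\xi_i|-a)_+^2>u)\le2e^{-Na^2/2}e^{-u/2}$. Integrating,

$$\mathbb E\exp\big(N(|\xi_i|-a)_+^2/4\big)\le1+2e^{-Na^2/2}.\tag{7}$$

For rows (c) and (d), consider the three events

$$\max_{i\ge0}|\xi_i|\le2\zeta,\qquad\sum_{i=1}^m(|\xi_i|-\tau)_+^2\le\frac{16d}N,\qquad\Big|\sum_{i=1}^m(\Phi_i-\mathbb E\Phi_i)\Big|\le2M.\tag{8}$$

The first fails with probability at most $2(m+1)m^{-2}e^{-2d}\le4e^{-2d}$. By (7), independence and Markov's inequality, the second fails with probability at most $\exp(2me^{-L}-4d)\le e^{-2d}$. By Hoeffding's inequality, the third fails with probability at most $2\exp(-2M^2/(mB^2))\le2e^{-2d}$.

Since $7Ke^{-2d}\le\delta$, the events (8) hold for all $\theta\in\Theta_0$ with probability at least $1-\delta$. We assume this from now on.

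Clipping changes a number $U$ by $(|U|-B)_+\le U^2/(4B)$. Proposition A.1 therefore gives

$$|\mathbb E\Phi_i-q_r(\mu_i)|\le2\qquad\text{whenever }\mu_i\le t.\tag{9}$$

**Near Optimality.** By (8), $\theta^\circ$ satisfies the first two constraints of (4). By (9), $\mathbb E\Phi_i(\theta^\circ)\le5$, so $\sum_i\Phi_i(\theta^\circ)\le5m+2M\le7M$. Thus $\theta^\circ$ is feasible for (4), and

$$\ell_0(\hat\theta)\le\ell_0(\theta^\circ)+4\zeta\le P^\star+5\zeta.$$

**Near Feasibility.** Let $\theta$ be feasible for (4). The first constraint and (8) give $\mu_i\le5\zeta$ for $i\ge1$. Next,

$$(\mu_i-3\tau)_+\le(\hat\ell_i(\theta)-2\tau)_++(|\xi_i|-\tau)_+,$$

so $\sum_{i\ge1}(\mu_i-3\tau)_+^2\le64d/N$. Let $I=\{i\ge1:\mu_i>t\}$. For $i\in I$ we have $\mu_i\le2(\mu_i-3\tau)$. Hence

$$\sum_{i\in I}\mu_i^2\le\frac{256d}N,\qquad|I|\le\frac{256d}{Nt^2}\le4d.$$

The third constraint and (8) give $\sum_i\mathbb E\Phi_i\le9M$. Using (9) outside $I$ and $\Phi_i\ge-B$ on $I$,

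$$\beta\sum_{i\notin I}(\mu_i)_+^2\le9M+2m+4dB\le15M.$$

Also $\sum_{i\notin I}(\mu_i)_+^2\le m\le M$. Since $d=Me^{-L}\le2M/L^3$, we conclude that

$$\|\ell(\theta)_+\|^2\le\frac{256d}N+\frac{16M}{1+\beta}\le\frac{C(m+d)}{NL^r}.$$

**Rows (a) and (b).** Let $\xi=(\xi_1,\dots,\xi_m)$ and take $a=0$ in (7). Independence gives $\mathbb Ee^{N\|\xi\|^2/4}\le3^m$. For shared samples, convexity gives $\mathbb Ee^{N\|\xi\|^2/(4m)}\le3$. In either row, $\|\xi\|^2\le10V$ fails with probability at most $e^{-2d}$. Use this event in place of the last two in (8).

Then $\|\hat\ell(\theta^\circ)_+\|\le\sqrt mN^{-2}+\sqrt{10V}\le5\sqrt V$, so $\theta^\circ$ is accepted. Every accepted model has $\|\ell(\theta)_+\|\le9\sqrt V$. The other two bounds follow as before.

In all rows, the last claim of Theorem 3.1 follows from (1). ∎

## B. Lower bounds

### B.1. Hard problems

Let $k=K-1$, $\Theta=\{0,\dots,k\}$, $z\in[-1,1]^k$ and $\gamma\in(0,1/2]$. The *safe* model $0$ has objective loss $\gamma$ and all constraint losses $-1$. Each *candidate* $h\ge1$ has objective loss $0$ and constraint losses $\bar\ell_i(h,z)=z_h$. An *instance* is a choice of the $\mathcal D_i$, always with independent coordinates.

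An instance is *good* if some candidate is feasible. It is *$v$-bad*, for $v>0$, if $\|\ell(h)_+\|^2\ge v$ for every candidate. Let $E=\{\ell_0(\hat\theta)<\gamma/2\}$ be the event that a candidate is returned. A learner *separates at level $v$* if $\Pr(E)\ge1-\delta$ on good instances and $\Pr(E)\le\delta$ on $v$-bad ones.

Let $R_\mu$ be the law of $N$ i.i.d. signs with mean $\mu$. Computing one coordinate at a time gives, for $|b|<1$,

$$\sum_y\frac{R_a(y)R_{a'}(y)}{R_b(y)}=\Big(1+\frac{(a-b)(a'-b)}{1-b^2}\Big)^N.\tag{10}$$

The next statement is the usual second-moment argument [15].

**Proposition B.1 (Hiding One Candidate).** *Let $\mathsf P,\mathsf Q$ be laws for the $m\times N$ losses of one candidate, with $1+\chi^2(\mathsf Q\|\mathsf P)\le e^{d/2}$. Let $\mathbb P=\mathsf P^{\otimes k}$, and obtain $\mathbb Q$ by giving one uniformly chosen candidate the law $\mathsf Q$ instead. If $\mathbb P(E)\le3\delta$, then $\mathbb Q(E)<1-2\delta$.*

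*Proof.* Under $\mathbb P$, the likelihood ratio is an average of $k$ independent terms with mean one and variance $\chi^2(\mathsf Q\|\mathsf P)$. By Cauchy–Schwarz and $\delta/k\le\frac32e^{-d}$,

$$\mathbb Q(E)^2\le3\delta(1+e^{d/2}/k)\le0.15+4.5/\sqrt{60}<0.81\le(1-2\delta)^2.\qquad∎$$

The following priors are those of [10], as used in [11]. We include a proof because we also need the atom of $\nu_0$.

**Proposition B.2 (Matching Moments).** *Let $n\ge1$ be an integer, $b>0$ and $\eta=b/(8n^2)$. There are probability measures $\nu_0$ on $[-b-\eta,-\eta]$ and $\nu_1$ on $[-b-\eta,-\eta]\cup\{\eta\}$ with equal moments up to order $n$, such that $\nu_0\{-\eta\}\ge1/2$ and $\nu_1\{\eta\}\ge1/2$.*

*Proof.* Let $p(x)=T_n(1+2(x+\eta)/b)$, and let $-\eta=x_0>\dots>x_n=-b-\eta$ be its extremal points, where $p(x_j)=(-1)^j$. Put $w_j=\prod_{l\ne j}(\eta-x_l)/(x_j-x_l)$. Lagrange interpolation gives $f(\eta)=\sum_jw_jf(x_j)$ for all polynomials $f$ of degree at most $n$.

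The sign of $w_j$ is $(-1)^j$, and we have $w_0\ge1$ and $\sum_jw_j=1$. By (5), $\sum_j|w_j|=p(\eta)\le\cosh1<2$. The measures $\sum_j(w_j)_+\delta_{x_j}$ and $\delta_\eta+\sum_j(-w_j)_+\delta_{x_j}$ therefore have equal moments up to order $n$ and a common mass at most 2. Normalizing them gives $\nu_0$ and $\nu_1$. ∎

### B.2. Impossibility of separation

**Proposition B.3 (No Separation).** *In each row of Theorem 2.1 there is $v\ge cV$ such that, for every $\gamma$, no learner of the stated type separates at level $v$.*

*Proof.* In each case we assume that a learner separates and derive a contradiction.

**Shared Samples, or Few Constraints.** Let $\eta=\frac14\sqrt{d/N}$. On the first constraint, give a candidate the law $R_\eta$ under $\mathsf P$ and $R_{-\eta}$ under $\mathsf Q$. Its other constraint losses equal $-1$. By (10),

$$1+\chi^2(\mathsf Q\|\mathsf P)=\Big(1+\frac{4\eta^2}{1-\eta^2}\Big)^N\le e^{4d/15}.$$

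The law $\mathbb P$ comes from an $\eta^2$-bad instance, while $\mathbb Q$ is a mixture of good instances. Proposition B.1 rules out separation at level $d/(16N)$.

With a shared sample, all $m$ constraints read these same signs. The level becomes $md/(16N)$, which proves row (a).

In rows (b)–(d) we have $V\le(m+d)/N$. We may therefore assume $m\ge C_0d$ for a large absolute constant $C_0$. We use the following *counting bound*, for finitely many absolute constants $p$. Suppose each pair $(h,i)$ independently has some property with probability at least $p$. By Hoeffding's inequality, every candidate has it on at least $pm/2$ constraints, except with probability $ke^{-mp^2/2}\le\delta$.

Note also that a separating learner has $\Pr(E)\le2\delta$ on any random instance that is $v$-bad with probability at least $1-\delta$.

**Risk-Based Learners.** Consider the good instance in which every pair $(h,i)$ has law $R_0$. Compare it with a random instance in which each $\mathcal D_i$ is a point mass, whose coordinates are drawn independently from the law of the mean $\bar Y$ of $N$ fair signs. The empirical risks have the same joint law in both experiments.

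Since $\mathbb E\bar Y^4\le3/N^2$, the Paley–Zygmund inequality and symmetry give

$$R_0\big(\bar Y\ge1/(2\sqrt N)\big)\ge3/32.\tag{11}$$

By the counting bound, the random instance is $v$-bad for $v=3m/(256N)$ with probability at least $1-\delta$. Hence $1-\delta\le\Pr(E)\le2\delta$, a contradiction.

**Monotone Learners.** Let $\eta=(3NL)^{-1/2}$. Independently for each pair $(h,i)$, choose the law $R_\eta$ with probability $1/4$ and $R_{-1}$ otherwise. With $v=m\eta^2/8$, the counting bound gives $\Pr(E)\le2\delta$.

Let $S$ be the probability measure proportional to $(R_0-\frac14R_\eta)_+$. Replace every block generated by $R_{-1}$ with an independent draw from $S$. This only raises the candidates' losses, so $\Pr(E)\le2\delta$ still holds by monotonicity. Each block now has law $R'=\frac14R_\eta+\frac34S$.

The measure $(R_0-\frac14R_\eta)_+$ has mass $\frac34+\omega$, where $\omega$ is the mass of $(\frac14R_\eta-R_0)_+$. We have $\log(R_\eta/R_0)\le\eta\sum_nY_n$, and under $R_\eta$ the right side has mean $N\eta^2\le1/3<\log4-1$. Hoeffding's inequality gives

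$$4\omega\le R_\eta\Big(\eta\sum_nY_n>\log4\Big)\le e^{-1/(2N\eta^2)}\le e^{-L}\le\frac dm.$$

Consequently $R_0\le\frac14R_\eta+(\frac34+\omega)S\le(1+\frac d{3m})R'$. Proposition B.1 thus applies to $\mathsf P=(R')^{\otimes m}$ and $\mathsf Q=R_0^{\otimes m}$, and gives $\mathbb Q(E)<1-2\delta$.

Now consider the good instance in which the chosen candidate has law $\mathsf Q$ and all other candidates have constraint losses $+1$. There $\Pr(E)\ge1-\delta$. Lowering those other losses to independent draws from $\mathsf P$ cannot make the safe model more likely. Hence $\mathbb Q(E)\ge1-\delta$, a contradiction.

**Arbitrary Learners.** Apply Proposition B.2 with $n=\lceil L\rceil\le\min\{2L,N\}$ and $b=\frac18\sqrt{n/N}$, so that $\eta^2=1/(4096\,n^3N)$. Write $R_\nu=\int R_\mu\,\nu(\mathrm d\mu)$, and set $\mathsf P=R_{\nu_1}^{\otimes m}$ and $\mathsf Q=R_{\nu_0}^{\otimes m}$. Then $\mathbb Q$ is a mixture of good instances. With $v=m\eta^2/4\ge cV$, the counting bound gives $\mathbb P(E)\le2\delta$.

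Let $e_j=\int(\mu-\eta)^j(\nu_0-\nu_1)(\mathrm d\mu)$. These numbers vanish for $j\le n$. Since $\mu-\eta\in[-2b,0]$ on both supports, $|e_j|\le(2b)^j$. From $R_{\nu_1}\ge\frac12R_\eta$ and (10),

$$\chi^2(R_{\nu_0}\|R_{\nu_1})\le2\sum_y\frac{(R_{\nu_0}(y)-R_{\nu_1}(y))^2}{R_\eta(y)}=2\sum_{j>n}\binom Nj\frac{e_j^2}{(1-\eta^2)^j}.$$

For $j>n$ we have $\binom Nj\le(eN/n)^j$. Moreover, $\frac{eN}n\cdot\frac{4b^2}{1-\eta^2}=\frac e{16(1-\eta^2)}\le\frac14$. Therefore

$$\chi^2(R_{\nu_0}\|R_{\nu_1})\le\tfrac23\,4^{-n}\le\tfrac12e^{-L}\le\frac d{2m}.$$

It follows that $1+\chi^2(\mathsf Q\|\mathsf P)\le e^{d/2}$, and Proposition B.1 contradicts $\mathbb Q(E)\ge1-\delta$. ∎

### B.3. Minimax error

We prove the lower bounds in Theorems 2.1 and 2.2, with $v$ from Proposition B.3.

**Constraint Violation.** Take $\gamma=1/2$. A learner guaranteeing $\ell_0(\hat\theta)<P^\star+1/2$ and $\|\ell(\hat\theta)_+\|^2<v$ would separate at level $v$. This proves the lower bound in Theorem 2.2.

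**Penalty Term.** Take $\gamma=\min\{Av,1/2\}$, and note that $\mathcal L(\theta,0,A)=\ell_0(\theta)+A\|\ell(\theta)_+\|^2$. Good instances have $g(0,A)=P^\star=0$, and $v$-bad instances have $g(0,A)=P^\star=\gamma$. Both kinds satisfy Assumption 2.3. A learner with PACC error below $\gamma/2$ would separate, so $\mathcal E\ge c\min\{1,AV\}$.

**Multiplier Term.** Change the constraint losses of the safe model to $0$, and let $\gamma=\min\{\Lambda\eta,1/2\}$. Good instances still have the dual solution $(0,A)$.

Suppose instead that all candidates have $\ell_J(h)=\eta>0$ for one index $J$. Let $\lambda_J=\Lambda$ and $\lambda_i=0$ for $i\ne J$. Then $\mathcal L(0,\lambda,A)=\gamma=P^\star$ and $\mathcal L(h,\lambda,A)\ge\Lambda\eta\ge\gamma$, so Assumption 2.3 holds. The first construction in Proposition B.3 now gives $\mathcal E\ge\gamma/2$ for $\eta=\frac14\sqrt{d/N}$.

For $m\ge2$, keep a single candidate and let $\eta=\sqrt{(\log m)/N}$. Compare the good instance $R_0^{\otimes m}$ with the mixture in which a uniformly chosen constraint $J$ has law $R_\eta$ instead. By (10), the $\chi^2$ divergence of the mixture from $R_0^{\otimes m}$ is $((1+\eta^2)^N-1)/m\le1$. The total variation distance is then at most $1/2<1-2\delta$, so again $\mathcal E\ge\gamma/2$.

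Together these give $\mathcal E\ge c\min\{1,\Lambda\zeta\}$. The bound also holds for shared samples, because independent datasets can be concatenated into one dataset from $\mathcal D_0\otimes\dots\otimes\mathcal D_m$. Taking the larger of the penalty and multiplier bounds proves Theorem 2.1. ∎

### B.4. Regular hard problems

We prove Proposition 2.1. We use the instances of Proposition B.3 for rows (a) and (d), with $\gamma=\min\{Av,1/2\}$.

**Smoothness.** Let $\phi:\mathbb R\to[0,1]$ be $\mathcal C^\infty$, supported in $(-\frac12,\frac12)$ and equal to $1$ exactly at $0$, with $\phi''(0)<0$. Extend all losses to $\Theta=[-1,k+1]$ by

$$\bar\ell_i(\theta,z)=1-\sum_{h=0}^k\phi(\theta-h)\big(1-\bar\ell_i(h,z)\big).$$

All losses at $\theta$ are at least those at a nearest point of $\Theta_0=\{0,\dots,k\}$. Thus Assumption 2.2 holds. Since $\Psi$ is nondecreasing in its first argument, the statistical and empirical optimal values and dual functions are unchanged. This gives item 2 for all good and $v$-bad instances.

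Because $\ell_0(h)<1$, every minimizer is a point $h\in\Theta_0$, and $\ell_0''(h)=-\phi''(0)(1-\ell_0(h))>0$. No constraint risk on $\Theta_0$ is zero in these instances, so no constraint is active. This gives item 1.

**Empirical Dual Solutions.** Let $F$ be the event that $(0,A)$ is a dual solution of the empirical problem. It occurs whenever the empirical problem is good or $v$-bad. We show that $F$ has probability at least $1-\delta$ under both $\mathbb P$ and $\mathbb Q$.

In the first construction, a candidate with law $\mathsf Q$ is empirically feasible with probability at least $1/2$. By Cauchy–Schwarz, one with law $\mathsf P$ is empirically feasible with probability at least $\frac14e^{-d/2}$. There are at least $K-2$ independent candidates with law $\mathsf P$. Hence $\Pr(F^c)\le\exp(-\frac14(K-2)\sqrt{\delta/K})\le\delta$ for large $K$.

In the moment-matching construction, each pair $(h,i)$ has mean $\pm\eta$ with probability at least $1/2$. By (10), $1+\chi^2(R_0\|R_{\pm\eta})=(1-\eta^2)^{-N}\le2$. Cauchy–Schwarz and (11) then give $R_{\pm\eta}(\bar Y\ge1/(2\sqrt N))\ge\frac12(3/32)^2$. By the counting bound, applied under $\mathbb Q$ conditionally on the chosen candidate, the empirical problem is $(cm/N)$-bad with probability at least $1-\delta$. Reducing $v$ by a constant factor ensures $v\le cm/N$.

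**Conclusion.** Suppose that the event $F\cap\{|\ell_0(\hat\theta)-P^\star|\ge\gamma/2\}$ had probability at most $\delta$ on every good or $v$-bad instance in these mixtures. The function $\ell_0$ is the same for all instances, so $E$ is determined by the learner's output. We would get $\mathbb P(E)\le3\delta$ and $\mathbb Q(E)\ge1-2\delta$, contradicting Proposition B.1. This proves item 3. ∎
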